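# GENERATING THE INTEGER HULLS OF ALL RATIONAL PURE INTEGER PROGRAMS IN EQUALITY FORM USING A SINGLE MAXIMAL DUAL FEASIBLE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dual feasible functions, Cutting planes, Integer hull, Universal functions.

**Abstract:** A maximal dual feasible function (MDFF) on the real line turns every linear combination of the equations of an integer program into a cut. The known completeness results choose the function after the program. We show that it can be chosen once and for all. There is an extremal MDFF with two slopes whose cuts describe, in one round, the integer hull of every rational pure integer program in equality form. If the program is bounded, then every rational valid inequality follows from the linear relaxation and one cut with multipliers of polynomial length. For unbounded programs, infinitely many cuts can be necessary. An MDFF that has such short multipliers and can be evaluated in polynomial time exists if and only if NP = coNP and NP ⊆ P/poly. We also study inequality constraints without slack variables. One function still suffices for all integer knapsacks with positive integer data, but with negative coefficients no finite family of MDFFs succeeds in a bounded number of rounds.

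## 1 INTRODUCTION

Dual feasible functions (DFFs) go back to the work on bin packing in (Johnson, 1973), and they are now a standard source of bounds and cutting planes (see (Clautiaux et al., 2010) and (Alves et al., 2016)). In (Rietz et al., 2012), their domain was enlarged from $[0,1]$ to $\mathbb R$. A maximal DFF (MDFF) on $\mathbb R$ can be applied to a combination of constraints whatever the signs and sizes of the coefficients, and the right-hand side need not be scaled to 1. A cut thus depends on two choices, the function and the multipliers. That paper ends by trying three families of functions on a small program, and one of them fails. We ask whether some MDFF never fails, so that only the multipliers have to be chosen.

Superadditive functions are known to generate all the valid inequalities that are needed (Jeroslow, 1979; Nemhauser and Wolsey, 1988), and much later work has narrowed the class of functions. Extreme functions with two slopes approximate all continuous minimal functions of the one-row group problem with rational right-hand side (Basu et al., 2018), and all continuous symmetric MDFFs (Köppe and Wang, 2018). The closest result that we know is in (Köppe and Zhou, 2018): every facet of a cyclic group problem comes from an extreme function with two slopes. In all these results, the function depends on the inequality to be derived. The classical procedure with a fixed function is the rounding of (Chvátal, 1973), and the number of rounds that it needs is unbounded already in the plane.

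The answer to our question depends on the treatment of the slack variables.

**Example 1.** *In (Rietz et al., 2012), the Burdett and Johnson function with parameter $13/7$ and the multiplier $10/13$ are applied to $7x_1-2x_2\le 9$, giving $10x_1-3x_2\le12$. For the equation $7x_1-2x_2+s=9$, the same choices give $10x_1-3x_2+s\le12$. Eliminating $s$ leaves $3x_1-x_2\le3$. This inequality defines a facet of the integer hull, while the first cut does not.*

We prove that one extremal MDFF with two slopes gives, in one round, the integer hull of every rational pure integer program in equality form. For bounded programs, each rational valid inequality needs only one cut, with multipliers of polynomial length (Theorem 1). Any function that gives all these hulls differs from a linear function by a term with approximate periods but no exact one (Theorem 2). Theorem 3 determines when short multipliers are compatible with fast evaluation. Without slack terms, one function suffices for a single constraint with positive integer data (Theorem 4), while negative coefficients defeat every finite family (Theorem 5).

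Section 2 fixes the notation, and Section 3 develops the tools. The function is constructed in Section 4, and its evaluation is studied in Section 5. Section 6 deals with cuts without slack terms.

## 2 DEFINITIONS AND BASIC PROPERTIES

We use the notions of (Rietz et al., 2012). The set $\mathbb N$ contains $0$.

**Definition 1.** *A function $f:\mathbb R\to\mathbb R$ is a* DFF *if $\sum x_i\le1$ implies $\sum f(x_i)\le 1$ for every finite family of reals. It is an* MDFF *if no other DFF is pointwise at least as large. An MDFF is* extremal *if it is not the mean of two different MDFFs, and* symmetric *if $f(x)+f(1-x)=1$ for all $x$.*

A piecewise linear function has finitely many breakpoints in each bounded interval. The following facts are known.

- **(F1)** Every MDFF is superadditive and nondecreasing, and it vanishes at $0$. Conversely, a superadditive function $f$ with $f(0)=0$, $f\ge0$ on $\mathbb R_+$ and $f(x)+f(1-x)=1$ for all $x$ is an MDFF (Rietz et al., 2012, Theorem 1).
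- **(F2)** For every MDFF, $t:=\sup_{x>0}f(x)/x$ is finite, and $tx-\max\{0,t-1\}\le f(x)\le tx$ for all $x\in\mathbb R$ (Alves et al., 2016, Proposition 3.4).
- **(F3)** A symmetric MDFF is extremal if it is continuous and piecewise linear with two slopes, and vanishes on some interval $[0,\delta]$ with $\delta>0$ (Köppe and Wang, 2018, Theorems 3, 5 and 11).

Hence a nonlinear MDFF has $t>1$, and $\pi_f(x):=tx-f(x)$ is subadditive with values in $[0,t-1]$. Moreover, $\pi_f(x)\le tx$ for $x\ge0$. We need two simple facts about the origin. The second is contained in Proposition 3 of (Rietz et al., 2012).

**Proposition 1.** *Let $f$ be a nonlinear MDFF.*

*(a) The limits $s_\pm:=\lim_{h\downarrow0}\pi_f(\pm h)/h$ exist, with $0<s_+\le t$ and $0\le s_-\le\infty$.*

*(b) If $f$ is not continuous, then $f(0^-):=\lim_{x\uparrow0}f(x)<0$.*

*Proof.* (a) Let $y,h>0$. Dividing $y$ and $-y$ by $h$ with remainder in $[0,h)$ gives
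$$\pi_f(y)\le \tfrac yh\,\pi_f(h)+th,\qquad \pi_f(-y)\le\left(\tfrac yh+1\right)\pi_f(-h)+th .$$
Thus $\liminf_{h\downarrow 0}\pi_f(\pm h)/h\ge\pi_f(\pm y)/y$. The limits therefore exist and equal $\sup_{y>0}\pi_f(\pm y)/y$. Finally, $s_+\ge\pi_f(1)\ge t-1>0$.

(b) This follows from $0\le f(x+h)-f(x)\le-f(-h)$ for $h>0$. □

Let $A\in\mathbb Z^{m\times n}$ have the columns $a^1,\dots,a^n$, and let $b\in\mathbb Z^m$. Rational equations reduce to this case, because the multipliers absorb any scaling of the rows. Put
$$P:=\{x\in\mathbb R^n_+: Ax=b\},\qquad P_I:=\operatorname{conv}(P\cap\mathbb N^n).$$
For an MDFF $f$ and multipliers $u\in\mathbb R^m$, superadditivity shows that the cut
$$\sum_{j=1}^n f(u^\top a^j)\,x_j\le f(u^\top b)\tag{1}$$
is valid for $P_I$. We call the system *bounded* if $Ax=0$ and $x\ge0$ imply $x=0$. For $P\ne\emptyset$, this means that $P$ is a polytope.

**Definition 2.** *An MDFF is* universal *if, for all $m,n,A,b$, the points of $P$ that satisfy (1) for every $u\in\mathbb R^m$ are exactly the points of $P_I$.*

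**Definition 3.** *An MDFF* has short multipliers *if the following holds for every bounded system and every inequality $c^\top x\le d$ with integer coefficients that is valid for $P_I$. There is a vector $u\in\mathbb Q^m$ such that (1) implies $c^\top x\le d$ on $P$, and the encoding length of $u$ is bounded by a fixed polynomial in that of $(A,b,c,d)$.*

## 3 TOOLS FOR CONSTRUCTING MDFFS

Proposition 6 of (Rietz et al., 2012) shows that the classical symmetrization at $x=1/2$ can destroy superadditivity on $\mathbb R$. A median avoids this difficulty. Related symmetrizations, which distinguish cases by the value of a function, appear in (Basu et al., 2018) and (Köppe and Zhou, 2018). The passage from $\pi$ to $f$ below is the conversion used in (Köppe and Wang, 2018).

**Proposition 2.** *Let $\sigma>1$, and let $\rho:\mathbb R\to\mathbb R_+$ be subadditive with $\rho(1)\ge1$ and $\rho(x)\le\sigma x$ for $x\ge0$. Let $z:\mathbb R\to[\frac13,\frac23]$ satisfy $z(x)+z(1-x)=1$ and $z(x+y)-z(y)\le\rho(x)$ for all $x,y$. Put*
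$$\pi(x):=\operatorname{median}\{1-\rho(1-x),\,z(x),\,\rho(x)\},\qquad f(x):=\frac{\sigma x-\pi(x)}{\sigma-1}.$$
*Then $f$ is a symmetric MDFF. Moreover, $\pi\le\rho$, with equality wherever $\rho\le z$.*

*Proof.* Since $\rho(x)+\rho(1-x)\ge\rho(1)\ge1$, we have
$$\pi(x)=\min\{\rho(x),\max\{z(x),1-\rho(1-x)\}\}.$$
This proves the last assertion, and also $\pi(x)\ge\max\{0,1-\rho(1-x)\}$. In particular, $f(0)=0$ and $f\ge0$ on $\mathbb R_+$. The definition as a median gives $\pi(x)+\pi(1-x)=1$, and hence $f(x)+f(1-x)=1$.

By (F1), it remains to show that $\pi$ is subadditive. By symmetry, this means that $\Sigma:=\pi(x_1)+\pi(x_2)+\pi(x_3)\ge1$ whenever $x_1+x_2+x_3=1$. Call $x$ *low* if $\pi(x)=\rho(x)$. Every other point has $\pi(x)\ge z(x)$. There are three cases.

1. If no $x_i$ is low, then $\Sigma\ge3\cdot\frac13=1$.
2. If exactly one is low, say $x_1$, then $\Sigma\ge\rho(x_1)+z(x_2)+1-z(x_1+x_2)\ge1$.
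3. If at least two are low, say $x_1$ and $x_2$, then $\Sigma\ge\rho(x_1)+\rho(x_2)+1-\rho(x_1+x_2)\ge1$. □

This allows us to work on the integers.

**Proposition 3.** *Let $r:\mathbb Z\to[0,\frac13]$ be subadditive with $r(0)=0$. There is an extremal MDFF $f$, continuous and piecewise linear with slopes $0$ and $3$, such that $f(2k)=3k-r(k)/2$ for all $k\in\mathbb Z$. If $r$ has rational values and is computable in polynomial time, then so is $f$ on $\mathbb Q$.*

*Proof.* Put $\sigma:=3$ and
$$\rho(x):=\min_{k\in\mathbb Z}\{r(k)+3|x-2k|\},\qquad z(x):=\tfrac13+3\operatorname{dist}\left(x,\tfrac29\mathbb Z\right).$$
The minimum is attained at $\lfloor x/2\rfloor$ or $\lceil x/2\rceil$, and $\rho(2k)=r(k)$. The function $\rho$ is subadditive, and $3\operatorname{dist}(x,2\mathbb Z)\le\rho(x)\le3|x|$. The function $z$ is 3-Lipschitz and has the period 2, so $z(x+y)-z(y)\le\rho(x)$. Since $1$ is an odd multiple of $1/9$, we have $z(x)+z(1-x)=1$.

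Proposition 2 gives a symmetric MDFF $f$ with $\pi(2k)=r(k)$. The three functions in the median are continuous and piecewise linear with slopes $\pm3$, so $f$ has the slopes $0$ and $3$. On $[0,\frac19]$ we have $\pi(x)=\rho(x)=3x$ and thus $f(x)=0$. By (F3), $f$ is extremal. Each value of $f$ is computed from at most four values of $r$. □

A *block* with modulus $N\ge2$ is a subadditive function $\psi:\mathbb Z/N\mathbb Z\to\mathbb Q\cap[0,1]$ that vanishes exactly at $0$. Blocks give the cyclic group cuts of (Gomory, 1969). Countably many of them can be stored at different scales of one function, in the spirit of the universal entire function of (Birkhoff, 1929).

**Proposition 4.** *Let $\psi_1,\psi_2,\dots$ be blocks with moduli $N_i$, and let $\delta_i>0$ be a lower bound for the nonzero values of $\psi_i$. Put $M_i:=N_1\cdots N_{i-1}$ and $\varepsilon_i:=\frac13\delta_1\cdots\delta_{i-1}$. Define $r(0):=0$ and*
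$$r(M_iy):=\varepsilon_i\psi_i(y)\quad\text{for }y\in\mathbb Z\setminus N_i\mathbb Z .$$
*Then $r:\mathbb Z\to[0,\frac13]$ is subadditive. Let $f$ be the corresponding function of Proposition 3. If $v\in\mathbb Z^m$ satisfies $|v^\top b|<N_i$ and $|v^\top a^j|<N_i$ for all $j$, then the cut (1) with $u=2M_iv$ is equivalent on $P$ to*
$$\sum_{j=1}^n\psi_i(v^\top a^j)\,x_j\ge\psi_i(v^\top b).\tag{2}$$

*Proof.* Each nonzero integer has exactly one representation $M_iy$ with $N_i\nmid y$. Take two such integers $k=M_iy$ and $k'=M_{i'}y'$ with $i\le i'$.

1. If $i<i'$, then $(k+k')/M_i\equiv y\pmod{N_i}$, so $r(k+k')=r(k)$.
2. If $i=i'$ and $N_i\nmid y+y'$, then the subadditivity of $\psi_i$ applies.
3. Otherwise $M_{i+1}$ divides $k+k'$, so $r(k+k')\le\varepsilon_{i+1}=\varepsilon_i\delta_i\le r(k)$.

Thus $r$ is subadditive. For integers $|y|<N_i$ we have $f(2M_iy)=3M_iy-\varepsilon_i\psi_i(y)/2$. The linear terms in (1) cancel on $P$, which leaves (2). □

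Giving each program its own block would lead to multipliers of exponential length. We therefore pack exponentially many functions into one block of polynomial bit length. As in (Behrend, 1946), strict convexity is combined with addition without carries.

For an integer $Q\ge2$, call $\varphi:\{0,\dots,Q-1\}\to\mathbb Q\cap[0,1]$ *$Q$-admissible* if $\varphi(0)=0$, $\varphi(y)\ge y/Q$ for all $y$, and $\varphi(y+y')\le\varphi(y)+\varphi(y')$ whenever $y+y'<Q$. We set $\varphi(y):=1$ for $y\ge Q$. This extension is subadditive on $\mathbb N$, so $\varphi$ is also admissible for every larger $Q$.

**Proposition 5.** *Let $\varphi_0,\dots,\varphi_{Q-1}$ be $Q$-admissible. Put $T:=2Q^3$ and $\omega_k:=1+kT+k^2T^2$. There is a block $\psi$ with modulus $T^3$, whose nonzero values are at least $1/Q$, such that*
$$0\le\omega_ky<T^3\quad\text{and}\quad\psi(\omega_ky)=\varphi_k(y)\qquad\text{for all }k,y\in\{0,\dots,Q-1\}.$$

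*Proof.* By the Cauchy–Schwarz inequality, the set
$$C:=\{\mathbf y=(y_0,y_1,y_2)\in\mathbb N^3:\ y_1^2\le y_0y_2,\ y_2\le Q^2y_0\}$$
is closed under addition. Its nonzero elements have $y_0\ge1$. It contains the rays $C_k:=\mathbb N\cdot(1,k,k^2)$ for $0\le k<Q$, and these meet only at the origin. Define $\Phi(\mathbf y):=\varphi_k(y_0)$ on $C_k$, and $\Phi(\mathbf y):=\min\{1,y_0/Q\}$ on the rest of $C$. Then $\Phi(\mathbf y)\ge\min\{1,y_0/Q\}$ everywhere on $C$.

The linear form $\ell_k(\mathbf y):=y_2-2ky_1+k^2y_0$ satisfies
$$y_0\,\ell_k(\mathbf y)=(y_0y_2-y_1^2)+(y_1-ky_0)^2 .$$
Hence it is nonnegative on $C$, and its zeros in $C$ form the ray $C_k$. Let $\mathbf y,\mathbf y'\in C$. If $\mathbf y+\mathbf y'\in C_k$, then both summands lie in $C_k$, and $\Phi(\mathbf y+\mathbf y')\le\Phi(\mathbf y)+\Phi(\mathbf y')$ because $\varphi_k$ is subadditive. If the sum lies on none of the rays, the same inequality follows from the lower bound on $\Phi$.

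Write a residue modulo $T^3$ as $y_0+y_1T+y_2T^2$ with digits in $\{0,\dots,T-1\}$. Let $\psi$ have the value $\Phi(\mathbf y)$ if $\mathbf y\in C$, and $1$ otherwise. Subadditivity needs to be checked only for two residues with values below 1. Their digit vectors lie in $C$ and have $y_0<Q$, so all their digits are smaller than $Q^3=T/2$. No carry occurs in their sum, and the subadditivity of $\Phi$ applies. Finally, $\omega_ky$ has the digits $(y,ky,k^2y)$. □

## 4 A UNIVERSAL MDFF

We first recall the classical aggregation of equations (cf. (Bradley, 1971)) in the form that we need.

**Proposition 6.** *Let $w\in\mathbb Q^n$ be positive, and let $w^\top x\ge1$ be valid for $P_I$. Let $S\ge2$ be an integer with $S>|b_i|+\sum_j|a_{ij}|(1+1/w_j)$ for all $i$, and put $v:=(1,S,\dots,S^{m-1})^\top$. Then $|v^\top b|<S^m$ and $|v^\top a^j|<S^m$ for all $j$. Every $x\in\mathbb N^n$ with $v^\top Ax\equiv v^\top b\pmod{S^m}$ satisfies $w^\top x\ge1$.*

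*Proof.* The bounds hold because all entries of $A$ and $b$ have absolute value at most $S-1$. If $x\in\mathbb N^n$ and $w^\top x<1$, then $e:=Ax-b$ is nonzero, and $|e_i|<S$ for all $i$. For the first index $i$ with $e_i\ne0$, we get $v^\top e\equiv e_iS^{i-1}\not\equiv0\pmod{S^i}$. □

Finite objects are coded by binary strings in the usual way. A string is identified with the integer whose binary expansion is a 1 followed by that string.

**Theorem 1.** *There is an extremal MDFF, continuous and piecewise linear with slopes $0$ and $3$, that is universal and has short multipliers. For bounded systems, the multipliers of Definition 3 can be chosen integral and computed in polynomial time from $(A,b,c,d)$.*

*Proof.* We define the function, then prove that it is universal, and finally construct the short multipliers.

*The function.* For $L\ge1$, let $\chi_L$ be the block whose table of values has the code $L$. If there is no such block, let $\chi_L$ be the block with modulus 2 and $\chi_L(1)=1$. Every block occurs in this sequence, and the modulus of $\chi_L$ is at most $L+1$. Put $\psi_{2L}:=\chi_L$, and let $\delta_{2L}$ be its least nonzero value.

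For a positive integer vector $g$ and a positive rational vector $w$, both of some length $n$, define
$$\varphi_{g,w}(y):=\min\left(\{1\}\cup\{w^\top x:\ x\in\mathbb N^n,\ g^\top x=y\}\right).$$
This function is subadditive, and it is $Q$-admissible if $g_j\le Qw_j$ for all $j$. Let $Q:=2^L$ and $0\le k<Q$. Put $\varphi_k:=\varphi_{g,w}$ if $k$ is the code of a pair $(g,w)$ satisfying this condition, and $\varphi_k(y):=y/Q$ otherwise. Let $\psi_{2L-1}$ be the block of Proposition 5 for these functions, and put $\delta_{2L-1}:=2^{-L}$. Its modulus is $2^{9L+3}$.

Let $f$ be given by Proposition 4. The number $M_{2L-1}$ has $O(L^2)$ bits and can be computed in time polynomial in $L$.

*Universality.* Let $x^*\in P\setminus P_I$. We claim that there is a positive rational vector $w$ such that $w^\top x\ge1$ is valid for $P_I$ and $w^\top x^*<1$. If $P_I=\emptyset$, any sufficiently small $w$ will do. Otherwise $D:=P_I+\mathbb R^n_+$ is a rational polyhedron, because a subset of $\mathbb N^n$ has finitely many minimal elements.

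Suppose that $x^*\in D$. Then $x^*=y+e$ with $y\in P_I$, $e\ge0$ and $Ae=0$. The cone of all such vectors $e$ is generated by integer vectors, and adding any of these maps $P\cap\mathbb N^n$ into itself. By convexity $x^*\in P_I$, a contradiction. Hence $x^*$ violates a rational inequality $w^\top x\ge w_0$ that is valid for $D$. Necessarily $w\ge0$ and $w_0>0$. Scaling to $w_0=1$ and increasing all $w_j$ slightly proves the claim.

With $S$ and $v$ from Proposition 6, the function
$$\psi(y):=\min\left(\{1\}\cup\{w^\top x:\ x\in\mathbb N^n,\ v^\top Ax\equiv y\pmod{S^m}\}\right)$$
is a block with modulus $S^m$. It satisfies $\psi(v^\top a^j)\le w_j$ and $\psi(v^\top b)=1$, and it equals some $\psi_i$. By (2), the cut with $u=2M_iv$ implies $w^\top x\ge1$ on $P$. Thus it removes $x^*$.

*Short multipliers.* Let the system be bounded, and let $c^\top x\le d$ be as in Definition 3. By Gordan's theorem there is $\lambda\in\mathbb Z^m$ with $\lambda^\top a^j\ge1$ for all $j$, and linear programming finds one in polynomial time (Schrijver, 1986). If $\lambda^\top b\le0$, then $P\subseteq\{0\}$, so $P=P_I$ and $u=0$ works. Otherwise put
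$$\gamma:=1+|d|+\max_j|c_j|,\qquad w_j:=\frac{\gamma\lambda^\top a^j-c_j}{\gamma\lambda^\top b-d}>0 .$$
On $P$, the inequalities $c^\top x\le d$ and $w^\top x\ge1$ are equivalent.

Take the least $S$ allowed in Proposition 6, and put
$$v':=v+S^m\lambda,\qquad g_j:=v'^\top a^j,\qquad h:=v'^\top b .$$
By that proposition, $h$ and all $g_j$ are positive, and $\varphi_{g,w}(h)=1$. Clearly $\varphi_{g,w}(g_j)\le w_j$. Let $k$ be the code of $(g,w)$, and let $L$ be minimal such that $Q=2^L$ exceeds $k$, $h$, all $g_j$ and all $g_j/w_j$. Then $L$ is polynomially bounded, and $\varphi_k=\varphi_{g,w}$ in the block $\psi_{2L-1}$. By Propositions 4 and 5, the cut with
$$u:=2M_{2L-1}\,\omega_k\,v'$$
is equivalent on $P$ to $\sum_j\varphi_{g,w}(g_j)x_j\ge1$, which implies $w^\top x\ge1$. Every step in the computation of $u$ takes polynomial time. □

Inequality constraints with integer data are covered after adding slack variables. The multipliers in the proof are then nonnegative, since the entries of $v'$ occur among the $g_j$. The only change to the procedure of (Rietz et al., 2012) is that the slack terms are kept, as in Example 1.

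The next theorem explains why no function given in that paper is universal. For an MDFF $f$, put $\Delta(x):=-f(x)-f(-x)\ge0$. By Proposition 5 of (Rietz et al., 2012), a nonzero root of $\Delta$ makes $f$ the sum of a linear and a periodic function.

**Theorem 2.** *If an MDFF is universal, then $\Delta(x)>0$ for all $x\ne0$, and $\liminf_{x\to\infty}\Delta(x)=0$.*

*Proof.* Linear functions cut off no point of $P$. So let $f$ be nonlinear, and suppose that one of the two conclusions fails. Write $\pi:=\pi_f$. The function $\Delta(x)=\pi(x)+\pi(-x)$ is even and subadditive. Its zeros form a group $G$, and $\pi(x+p)=\pi(x)$ for all $p\in G$.

We first show that for every $\delta>0$,
$$c_\delta:=\inf\{\Delta(u):\operatorname{dist}(u,G)\ge\delta\}>0.\tag{3}$$
Otherwise there are numbers $u_k$ in this set with $\Delta(u_k)\to0$. If $G\ne\{0\}$, we may take the sequence bounded. If $\liminf_{x\to\infty}\Delta(x)>0$, it is bounded anyway. So assume that $u_k\to u$. If $f$ is continuous, then $\Delta(u)=0$. If not, Proposition 1(b) shows that $\Delta$ is bounded away from zero on a punctured neighborhood of $0$. Since $\Delta(u_k-u_l)\le\Delta(u_k)+\Delta(u_l)$, the sequence is then eventually constant, and again $\Delta(u)=0$. This contradicts $\operatorname{dist}(u,G)\ge\delta$.

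For positive integers $\mu,\beta$ and $q:=(1+\mu)\beta$, consider the equation
$$qx_1-qx_2+x_3-x_4=\beta .$$
Every solution in $\mathbb N^4$ has $x_3\ge\beta$ or $x_4\ge\mu\beta$. Hence $x_3/\beta+x_4/(\mu\beta)\ge1$ is valid for $P_I$, and
$$x^*:=\left(1,\ \frac{1+2\mu}{3(1+\mu)},\ \frac\beta3,\ \frac{\mu\beta}3\right)\in P\setminus P_I .$$
Let $u\in\mathbb R$, $E:=\beta\pi(u)$ and $F:=\mu\beta\pi(-u)$. The cut (1) holds at $x^*$ as soon as $\pi(qu)+(E+F)/3\ge\pi(\beta u)$. On the other hand,
$$\pi(\beta u)\le\min\{E,\ F+\pi(qu),\ t-1\}.$$
So the cut holds if $E\ge2F$, or $F\ge2E$, or $E+F\ge3(t-1)$.

By Proposition 1(a), $F/E$ tends to $\mu s_-/s_+$ as $u\downarrow0$ and to $\mu s_+/s_-$ as $u\uparrow0$, with values in $[0,\infty]$. Fix $\mu$ such that each limit is either $0$ or greater than $2$. Then there is $\delta>0$, independent of $\beta$, such that $E\ge2F$ or $F\ge2E$ whenever $|u|<\delta$. By periodicity, this holds whenever $\operatorname{dist}(u,G)<\delta$. For all other $u$ we have $E+F\ge\beta c_\delta$, which by (3) is at least $3(t-1)$ if $\beta$ is large. Then no cut removes $x^*$, and $f$ is not universal. □

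The Burdett and Johnson function with parameter $C$ has $\Delta(1/C)=0$. For the nonlinear functions of Propositions 9 and 10 of (Rietz et al., 2012), $\Delta$ is a positive constant on $[1,\infty)$. None of them is universal. Theorem 2 also shows that Definition 3 cannot be extended to all unbounded systems.

**Corollary 1.** *For a universal MDFF, no finite set of cuts (1) describes the integer hull of $2x_1-2x_2+x_3=1$.*

*Proof.* The points $(X+\frac12,X,0)$ with $X\ge0$ lie in $P\setminus P_I$. The cut for $u=0$ is trivial. For $u\ne0$, the left side of (1) at these points is $f(2u)/2-X\Delta(2u)$, which tends to $-\infty$ as $X\to\infty$. □

## 5 EVALUATION IN POLYNOMIAL TIME

We call an MDFF *efficient* if it maps $\mathbb Q$ to $\mathbb Q$ and can be evaluated there in polynomial time.

Suppose that, in Proposition 4, the numbers $N_i$, $\delta_i$ and any value $\psi_i(y)$ with $0\le y<N_i$ can be computed in time polynomial in $i$. Then the resulting MDFF is efficient, because an integer $k=M_iy\ne0$ has $i\le1+\log_2|k|$.

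**Corollary 2.** *There is an efficient universal MDFF that is extremal and has the slopes $0$ and $3$.*

*Proof.* Take $\psi_i:=\chi_i$. The proof of universality in Theorem 1 used only these blocks. □

Short multipliers and efficiency can thus be had separately. The next theorem determines when they can be combined. The second step of its proof is an interpolation argument of the kind used for cutting plane proofs in (Pudlák, 1997).

**Theorem 3.** *The following statements are equivalent:*

*(a) some efficient MDFF has short multipliers;*

*(b)* NP = coNP *and* NP ⊆ P/poly.

*Proof.* Assume (a), with the function $f$, and let $\mathcal L\in\mathrm{NP}$. Describe the gates of a verifying circuit by linear constraints in binary variables, and add slack variables. For every input length $\ell$, this gives in polynomial time integer data $A,B,e$ such that the system $Ax=e-Bz$ is bounded, and such that $z\in\{0,1\}^\ell$ lies in $\mathcal L$ exactly when this system has a nonnegative integer solution.

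If $z\notin\mathcal L$, then $0^\top x\le-1$ is valid for the integer hull. So some $u$ of polynomial length gives a cut that makes the linear relaxation empty. This can be verified in polynomial time, and it is impossible for $z\in\mathcal L$. Hence NP = coNP.

The complement of $\mathcal L$ therefore has a similar description $A',B',e'$. The system
$$Ax+Bz=e,\qquad A'x'+B'z=e',\qquad z+z'=\mathbf 1$$
in the nonnegative variables $x,x',z,z'$ is bounded and has no integer solution. Let $\hat b:=(e,e',\mathbf 1)$, and take $u$ of polynomial length whose cut makes its relaxation empty. Farkas' lemma gives $\theta\ge0$ and $\lambda$, rational and of polynomial length, such that
$$H(y):=\theta f(u^\top y)+\lambda^\top y$$
is nonnegative on all columns and $H(\hat b)<0$. Since $H$ is superadditive, it is nonnegative on all sums of columns.

For $z\in\{0,1\}^\ell$, put $y_z:=(e-Bz,0,0)$. If $z\in\mathcal L$, then $y_z$ is a sum of columns, so $H(y_z)\ge0$. If $z\notin\mathcal L$, then $\hat b-y_z=(Bz,e',\mathbf 1)$ is a sum of columns, so
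$$H(y_z)\le H(\hat b)-H(\hat b-y_z)<0 .$$
Thus $\mathcal L$ is decided in polynomial time with the advice $(u,\theta,\lambda)$, which depends only on $\ell$. This proves (b).

Now assume (b). A Boolean circuit with $\ell$ inputs that outputs a numerator and a denominator describes a function on $\{0,\dots,2^\ell-1\}$. The property that this function is well defined and $2^\ell$-admissible lies in coNP. By assumption, it has certificates of polynomial length that can be checked in polynomial time.

In the proof of Theorem 1, change the functions $\varphi_k$ for $Q=2^L$ as follows. If $k$ codes a circuit with $\ell\le L$ inputs together with a correct certificate, let $\varphi_k$ be the function of this circuit, extended by the value 1. Otherwise let $\varphi_k(y):=y/Q$. To evaluate $\psi_{2L-1}$, one computes the three digits, tests whether they lie in $C$ and on a ray $C_k$, and if so checks the certificate in $k$ and runs the circuit. This takes time polynomial in $L$, so the resulting MDFF is efficient.

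Given $(A,b,c,d)$, construct $g$, $w$, $h$ and $v'$ as before. Let $\ell$ be minimal such that $2^\ell$ exceeds $h$, all $g_j$ and all $g_j/w_j$. The $2^\ell$-admissible function $\varphi_{g,w}$ can be computed in polynomial time by binary search with an NP oracle. As NP ⊆ P/poly, it has a circuit of polynomial size. This circuit and its certificate have a code $k$ of polynomial length. With the least $L\ge\ell$ such that $2^L>k$, the multipliers $u=2M_{2L-1}\omega_kv'$ work as before. □

## 6 CUTS WITHOUT SLACK TERMS

For an inequality $\alpha^\top x\le\beta$ in nonnegative integer variables, the cut used in (Rietz et al., 2012) is
$$\sum_j f(\alpha_j)\,x_j\le f(\beta).\tag{4}$$
For a single constraint with positive data, one function is still enough.

**Theorem 4.** *There is an MDFF $f$ such that, for all $n$ and all positive integers $a_1,\dots,a_n,b$,*
$$\operatorname{conv}\{x\in\mathbb N^n:a^\top x\le b\}=\Big\{x\in\mathbb R^n_+:\ \sum_jf(ua_j)x_j\le f(ub)\ \text{ for all }u\in(0,1/b]\Big\}.$$

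*Proof.* The set on the left is a rational polytope that is closed downwards in $\mathbb R^n_+$. It is therefore the intersection of $\mathbb R^n_+$ with all its valid inequalities $c^\top x\le1$, $c\in\mathbb Q^n_+$. Let $(a^{(k)},b_k,c^{(k)})$, $k\ge1$, list all such triples $(a,b,c)$, each one infinitely often. Put $u_0:=1/4$. Choose recursively $u_k>0$ with $u_kb_k<u_{k-1}$, and then $\varepsilon_k>0$ with
$$\frac{\varepsilon_kc^{(k)}_j}{u_ka^{(k)}_j}\le\min\left(\{1\}\cup\{\varepsilon_i/i:\ 1\le i<k\}\right)\quad\text{for all }j.$$

Consider items of size $u_ka_j^{(k)}$ and profit $\varepsilon_kc_j^{(k)}$ for all $k$ and $j$, and one special item of size $-1$ and profit $-2$. Let $h(x)$ be the supremum of the profits of the finite multisets of items with total size at most $x$. Then $h$ is finite and superadditive, $h\ge0$ on $\mathbb R_+$, and $h(x)\le\min\{x,2x\}$. Apply Proposition 2 with $\sigma=2$, $\rho(x)=2x-h(x)$ and $z\equiv1/2$. It gives an MDFF $f\ge h$ with $f=h$ on $[0,\frac14]$.

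Take a multiset of total size at most $u_kb_k<1/4$. If it contains the special item, its profit is negative. Otherwise it contains no item of an earlier triple, since these items are too large. The items of the $k$-th triple contribute at most $\varepsilon_k$, and those of later triples at most $\varepsilon_k/k$. Hence
$$f(u_kb_k)\le\varepsilon_k(1+1/k),\qquad f(u_ka_j^{(k)})\ge\varepsilon_kc_j^{(k)} .$$
The cut with $u=u_k$ thus implies $(c^{(k)})^\top x\le1+1/k$ on $\mathbb R^n_+$. Since every triple occurs infinitely often, the assertion follows. □

Negative coefficients change the answer, even if several functions and several rounds are allowed. Let $\mathcal F$ be a set of MDFFs, and let $K_0\subseteq\mathbb R^n_+$ be convex. Define $K_i$ as the set of points of $K_{i-1}$ that satisfy (4) for every $f\in\mathcal F$ and every inequality $\alpha^\top x\le\beta$ valid for $K_{i-1}$. Each $K_i$ is convex and contains the integer points of $K_0$. As in the classical lower bounds for rounding (see (Schrijver, 1986)), we follow a fractional point through the rounds.

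**Theorem 5.** *For every finite set $\mathcal F$ of MDFFs and every $R\ge1$, there are positive integers $M,N$ such that $K_R$ is not the integer hull of*
$$K_0:=\{x\in\mathbb R^3_+:\ Nx_1-Nx_2-x_3\le N-2M\}.$$

*Proof.* Linear functions can be dropped from $\mathcal F$. Let $\tau\ge 1$ bound the numbers $t$ of (F2) for all $f\in\mathcal F$. By Proposition 1(a), there are $c,h_0>0$ with $\pi_f(h)\ge ch$ for $0<h\le h_0$ and all $f\in\mathcal F$. The parameters are chosen in the following order.

- $X\ge2$ is an integer with $Xc\ge\tau$.
- $\eta_R:=1/4$. For $i=R,\dots,1$, the number $\eta_{i-1}\in(0,\eta_i/2]$ is so small that $f(-2\eta_{i-1}/\eta_i)\ge-\eta_ih_0/2$ for all continuous $f\in\mathcal F$.
- $M$ satisfies $M|f(0^-)|\ge2\tau/\eta_1$ for all discontinuous $f\in\mathcal F$. This is possible by Proposition 1(b).
- $N\ge M/\eta_0$. In particular, $N\ge2M$.

The set $K_0$ contains $(X+1,X,2M)$ and all points $(Y,Y,y)$ with $Y,y\in\mathbb N$. Its integer points satisfy $2M(x_1-x_2)\le x_3$. Put $p(\eta):=(X+1-\eta,X,M)$. Then $p(\eta_0)\in K_0$, and $p(\eta_R)$ violates this inequality. It suffices to prove $p(\eta_i)\in K_i$ by induction.

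Write $\eta:=\eta_{i-1}$ and $\eta':=\eta_i$, and assume that $p(\eta)\in K_{i-1}$. The point $p(\eta')$ lies between $p(\eta)$ and $p(1)$, so it belongs to $K_{i-1}$. Suppose that it violates a cut (4) of round $i$, and write this cut as $\phi^\top x\le f(\beta)$ with $\phi_j:=f(\alpha_j)$.

We have $\alpha^\top p(0)>\beta$. Otherwise the cut would hold at the integer points $p(0)$ and $p(1)$, and hence at $p(\eta')$. Since $\alpha^\top p(\eta)\le\beta$, it follows that $\alpha_1>0$. By (F2),
$$t\beta-(t-1)\le f(\beta)<\phi^\top p(\eta')\le t\,\alpha^\top p(\eta')\le t\beta-t(\eta'-\eta)\alpha_1 ,$$
so $\alpha_1<2/\eta'$. Two cases remain.

1. *$f$ is discontinuous.* The inequality $\alpha^\top x\le\beta$ holds at $(X+1,X,2M)$ and fails at $p(0)$. Hence $\alpha_3<0$ and $f(\alpha_3)\le f(0^-)$. The cut holds at $(X,X,0)$ and fails at $p(\eta')$, which gives the contradiction
$$0<(1-\eta')f(\alpha_1)+Mf(\alpha_3)\le2\tau/\eta'-M|f(0^-)|\le0 .$$

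2. *$f$ is continuous.* The points $(Y,Y,0)$ force $\alpha_2\le-\alpha_1$, so $f(\alpha_2)\le-t\alpha_1$. The cut holds at $(0,0,M)$ and fails at $p(\eta')$. Hence
$$0<(X+1-\eta')f(\alpha_1)+Xf(\alpha_2)\le t\alpha_1-X\pi_f(\alpha_1).$$
By the choice of $X$, this implies $\alpha_1>h_0$ and $f(\alpha_1)>t\alpha_1/2>h_0/2$. Monotonicity and superadditivity now give
$$\begin{aligned}f(\beta)&\ge f\big(\alpha^\top p(0)-\eta\alpha_1\big)\ge\phi^\top p(0)+f(-2\eta/\eta')\\&\ge\phi^\top p(0)-\eta'f(\alpha_1)=\phi^\top p(\eta').\end{aligned}$$
So the cut holds at $p(\eta')$, which is again a contradiction. □

## 7 CONCLUSIONS

For rational pure integer programs in equality form, the choice of the MDFF can be absorbed entirely into the multipliers. One extremal function with two slopes describes all the integer hulls in one round. For bounded programs, it yields each rational valid inequality through one cut with multipliers of polynomial length. The slack terms are essential here: without them, a single constraint in three variables defeats any given finite family of MDFFs for any given number of rounds.

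These results concern the strength of the cuts and do not provide a separation algorithm, since the multipliers are computed from the inequality to be derived. By Theorem 3, short multipliers exclude evaluation in polynomial time unless NP = coNP and NP ⊆ P/poly. We leave open whether some universal MDFF removes every rational point of $P\setminus P_I$ with multipliers of polynomial length when $P$ is unbounded.
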